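\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\N}{\mathcal{N}}
\newcommand{\SN}{\mathcal{G}_{\mathtt{SN}}}
\newcommand{\gu}{\mathtt{gu}}
\newcommand{\cost}{\mathtt{cost}}
\newcommand{\nxt}{\mathtt{next}}

\newtheorem{obs}{Observation}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Near-Stable Delegations in Liquid Democracy\\ with Spatial Preferences in Any Social Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In liquid democracy, votes are delegated transitively along the links of a social network. Escoffier, Gilbert and Pass-Lanneau proved that trees are the only connected networks on which this process has an equilibrium for all preferences. We show that when preferences are spatial, an approximate form of stability can be reached on every undirected network. Voters are points of $\mathbb{R}^D$. Each voter either pays her own cost of voting or pays her distance to the person who finally votes for her, and nobody prefers abstaining to voting.

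We give two polynomial-time algorithms whose guarantees depend neither on the network nor on the number of voters. In the output of the first, every voter pays at most $\alpha$ times what she would pay after any deviation, provided that the ideological length of her new link is added to the cost of that deviation. Here $\alpha=16(D+1)^2$ for the maximum norm. The second algorithm is randomized and needs no additive term. It achieves the factor $O(\frac D\eta\log\frac{2D}{\eta})$ for all but a fraction $\eta$ of the voters. Both results extend to arbitrary metrics with polylogarithmic factors, and both outputs can be reached from direct democracy in one round of improving moves. For hierarchical (ultrametric) electorates we obtain exact equilibria on every network. On the negative side, in the Euclidean plane an equilibrium with a factor below the golden ratio may not exist, and its existence is NP-hard to decide. If voters may prefer abstention by an unbounded ratio, no constant factor is possible even on the line.
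\end{abstract}

\section{Introduction}

\emph{Liquid Democracy} (LD) lets each voter choose between casting her ballot and handing it to a neighbor in a Social Network (SN). That neighbor may hand it on, and the person who finally casts it is the voter's \emph{guru}. A voter therefore chooses a neighbor but cares about a guru, and when she changes her delegation she also changes the guru of everyone whose ballot passes through her.

Escoffier, Gilbert and Pass-Lanneau~\cite{EGP19} modeled this process as a game and asked when it has a stable state. Their answer is largely negative. One cycle in the SN is enough for some preferences to admit no equilibrium, and deciding existence is NP-complete. They later recovered existence for single-peaked, symmetrical and distance-based preferences~\cite{EGP20}, assuming that the SN is complete. Real networks are neither trees nor complete.

\paragraph{Aim of this paper.}
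We look for a stability guarantee that holds on \emph{every} network. We take the preferences from the example that motivates~\cite{EGP19}: voters sit on a left--right axis, and a chain of delegations between like-minded neighbors carries a ballot from one extreme to the other. More generally, we place voters in a metric space of opinions and measure dissatisfaction by the distance to the guru. Exact equilibria may still fail to exist. However, a voter who could find a somewhat closer guru is in a very different situation from one who is represented by the opposite camp. The question is whether a large and badly shaped network can force instability of the second kind.

\paragraph{Our results.}
Assume that the SN is undirected, that nobody prefers abstaining to voting, and that opinions lie in $\mathbb{R}^D$ with the maximum norm. We prove two main theorems. In both, every voter who delegates strictly prefers her guru to voting herself.

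Theorem~\ref{thm:all} concerns all voters. It gives a delegation function in which, for every voter $i$ and every neighbor $j$ with a different guru,
\[
\text{cost of } i\ \le\ 16(D+1)^2\cdot\big(\text{distance from $i$ to the guru of $j$}+\text{distance from $i$ to $j$}\big).
\]
In the motivating example, neighbors are like-minded and the last term is small. The additive term can also be removed, on any network, if voters attach a weight $\theta>0$ to the distance to their direct proxy. The factor is then $O(D^2/\theta)$.

Theorem~\ref{thm:most} has no additive term and no such weight. For any $\eta>0$, it gives a delegation function in which all but a fraction $\eta$ of the voters are within a factor $O(\frac D\eta\log\frac{2D}\eta)$ of their best response. Its proof also shows that hierarchical electorates have an exact equilibrium on every network (Theorem~\ref{thm:ultra}).

Both main theorems extend to arbitrary metrics. We also show that some approximation is unavoidable, and that so is some assumption on abstention. We do not know whether a constant factor can be achieved for all voters with neither an additive term nor a weight $\theta$. For that problem we only prove the factor $n-1$, where $n$ is the number of voters.

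\section{Related Work}

\textit{When do stable delegations exist?}
The closest works are~\cite{EGP19,EGP20}, whose game we use. Our profiles are distance-based in the sense of~\cite{EGP20}, where existence is proved for complete networks through kernels of a digraph. That argument uses the fact that every guru is available to every voter. In a general network, availability depends on the choices of the intermediate voters. Bloembergen, Grossi and Lackner~\cite{BGL19} prove existence for several classes of games in which utilities come from voting accuracy and effort. Brill et al.~\cite{Brill26} study voters on a line with random turnout. They show that equilibria may fail to exist and identify special cases in which they do exist. Spatial models of delegation also appear in the work of Green-Armytage~\cite{GA15}.\\

\textit{Does approximation help?}
Noel, Suzuki and Vetta~\cite{NSV21} study approximate equilibria in \emph{mixed} strategies when anyone may delegate to anyone. Existence is automatic there, and approximation serves to obtain welfare guarantees. Our delegations are pure, and existence is the issue. A classical precedent for relaxing stability in order to restore existence is the theorem of Chv\'atal and Lov\'asz~\cite{CL74}: every digraph has an independent set that every vertex reaches in at most two steps.\\

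\textit{Where do the tools come from?}
We use standard partitions of metric spaces: shifted grids~\cite{Arora98,Chan98} and padded random partitions~\cite{Bartal96,MN07}. Passing from ultrametrics to general metrics by a random hierarchy is due to Bartal~\cite{Bartal96}. Setting aside the points that are badly cut at their own scale is an idea used in clustering~\cite{CFS21}. Growing connected clusters in rounds, with one partition per round, is close in spirit to the cluster aggregation algorithms of Busch et al.~\cite{Busch23}. Cluster aggregation bounds the distance from a vertex to its own center. Stability also needs a lower bound on her distance to the centers of the adjacent clusters, in a metric that may be unrelated to the network.

\section{Notations and Settings}

\subsection{Notations and approximately stable delegation functions}

The set of voters is $\N=\{1,\dots,n\}$, with $n\ge2$, and the SN is an undirected graph $\SN$ on $\N$. A \emph{delegation function} $d$ maps each voter $i$ to herself (she votes), to a neighbor (she delegates), or to $0$ (she abstains). The guru $\gu(i)$ is the voter who votes at the end of the chain of delegations starting at $i$. If the chain ends in an abstention or in a circuit, then $\gu(i)=0$.

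A \emph{spatial profile} consists of a metric $\delta$ on $\N$, voting costs $c_i\in(0,\infty)$ and abstention costs $a_i\in(0,\infty]$. Distinct voters may be at distance $0$. No relation between $\delta$ and $\SN$ is assumed. Voter $i$ pays
\[
\cost_i(d)=\begin{cases}
c_i&\text{if }\gu(i)=i,\\
a_i&\text{if }\gu(i)=0,\\
\delta(i,\gu(i))&\text{otherwise.}
\end{cases}
\]
As in~\cite{EGP19}, voter $i$ is an \emph{abstainer} if she prefers abstaining to voting, that is, if $a_i<c_i$. The \emph{length} of a link $\{i,j\}$ is $\delta(i,j)$.

For $\alpha\ge1$, voter $i$ is \emph{$\alpha$-stable} in $d$ if $\cost_i(d)\le\alpha\,\cost_i(d')$ for every $d'$ that differs from $d$ only at $i$. An \emph{$\alpha$-equilibrium} is a delegation function in which all voters are $\alpha$-stable. For $\alpha=1$ this is the Nash-stability of~\cite{EGP19}, with ties allowed.

We call $d$ \emph{acceptable} if every voter has a guru in $\N$ and every voter $i$ who delegates pays less than $c_i$. Suppose that there are no abstainers, that everyone has a guru, and that $\cost_i(d)\le c_i$. Then $i$ gains nothing by voting, by abstaining, or by delegating to a neighbor who has the same guru. Hence she is $\alpha$-stable if and only if
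\begin{equation}\label{eq:stable}
\cost_i(d)\le\alpha\,\delta(i,\gu(j))\quad\text{for every neighbor $j$ with }\gu(j)\ne\gu(i).
\end{equation}

\begin{example}\label{ex:line}
Place voter $i$ at the point $i/n$ of the line and link consecutive voters. If everyone but voter $n$ delegates to the right, then every link has length $1/n$, yet voter $1$ pays almost $1$. Short links alone do not keep gurus close.
\end{example}

Approximation is of no use without some structure on the costs.

\begin{obs}
If the costs of gurus are arbitrary positive numbers, then for every $\alpha$ there is an instance with three voters and no $\alpha$-equilibrium.
\end{obs}
\begin{proof}
Take the 3-cycle of~\cite{EGP19}, a three-voter instance with strict preferences and no equilibrium. Give each voter's $k$-th choice the cost $(\alpha+1)^k$. Every improvement now gains a factor larger than $\alpha$.
\end{proof}

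\subsection{Problems investigated}

We consider the following two relaxations of the existence problem of~\cite{EGP19}.\\

\noindent\fbox{\parbox{0.97\columnwidth}{
\textbf{ALL-VOTERS}\\
\emph{INSTANCE:} A spatial profile without abstainers and a network $\SN$.\\
\emph{SOLUTION:} An acceptable $d$ such that, for all neighbors $i,j$ with $\gu(i)\neq\gu(j)$,
\[\cost_i(d)\le\alpha\big(\delta(i,\gu(j))+\delta(i,j)\big).\]
\emph{MEASURE:} The factor $\alpha$.}}\\[2mm]

\noindent\fbox{\parbox{0.97\columnwidth}{
\textbf{MOST-VOTERS}\\
\emph{INSTANCE:} The same, and a number $\eta\in(0,1)$.\\
\emph{SOLUTION:} An acceptable $d$ in which at least $(1-\eta)n$ voters are $\alpha$-stable.\\
\emph{MEASURE:} The factor $\alpha$.}}

\subsection{Summary of results and outline of the paper}

Table~\ref{tab} lists the factors that we obtain. Section~\ref{sec:hard} contains the negative results, Section~\ref{sec:algo} the algorithms, and Section~\ref{sec:conv} their consequence for delegation dynamics.

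\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
Space of opinions & \textbf{ALL-VOTERS} & \textbf{MOST-VOTERS}\\
\hline
Line & $64$ & $O(\frac1\eta\log\frac2\eta)$\\
\hline
$\mathbb{R}^D$, maximum norm & $16(D+1)^2$ & $O(\frac D\eta\log\frac{2D}\eta)$\\
\hline
$\mathbb{R}^D$, Euclidean norm & $O(D^{5/2})$ & $O(\frac{D^{3/2}}\eta\log\frac{2D}\eta)$\\
\hline
Any metric & $O(\log^2n)$ & $O(\frac{\log n}\eta\log\frac{2\log n}\eta)$\\
\hline
\end{tabular}
\caption{\label{tab}Factors guaranteed on every undirected network when there are no abstainers.}
\end{table}

\section{Limits of approximate stability: hardness results}\label{sec:hard}

\subsection{Small factors}

Let $\varphi=(1+\sqrt5)/2$ be the golden ratio.

\begin{theorem}\label{thm:hard}
Fix $1\le\alpha<\varphi$. In the Euclidean plane and without abstainers, there is an instance with six voters and no $\alpha$-equilibrium. In the same setting, it is NP-hard to distinguish instances that have a $1$-equilibrium from instances that have no $\alpha$-equilibrium.
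\end{theorem}

\begin{proof}
Let $p_1p_2p_3$ be an equilateral triangle and let $(f,s,r)$ be an ordering of $\{1,2,3\}$. By Ptolemy's theorem, a point on the short arc $p_fp_s$ of the circumcircle has distance to $p_r$ equal to the sum of its distances to $p_f$ and $p_s$. Since $1+\varphi=\varphi^2$, some point of this arc has its distances to $p_f,p_s,p_r$ in the ratios $1:\varphi:\varphi^2$. Perturb all nine points to rational ones so that consecutive ratios still exceed $\alpha$.

An \emph{$(f,s)$-voter} sits at the point associated with $(f,s,r)$. Her voting cost exceeds $\alpha$ times the largest distance. She has a private neighbor, her \emph{anchor}, who sits at $p_s$ and whose voting cost is less than $1/\alpha$ times the smallest positive distance. All abstention costs are infinite.

In an $\alpha$-equilibrium, each anchor has a guru at her own position. Hence no $(f,s)$-voter votes, and all gurus are anchors. Say that a voter has \emph{color} $k$ if her guru sits at $p_k$. An $(f,s)$-voter then has color $f$ if one of her neighbors does, and color $s$ otherwise.

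Consider a triangle $v_1v_2v_3$ in which $v_k$ is a $(k+1,k)$-voter, with indices modulo $3$. Suppose that, for each $k$, no neighbor of $v_k$ outside the triangle has color $k+1$. Then $v_k$ has color $k$ if and only if $v_{k+1}$ does not have color $k+1$, which is impossible around an odd cycle. The triangle and its three anchors form the six-voter instance.

For hardness we reduce from 3-SAT, using one unstable triangle per clause as in~\cite{EGP19}. For each variable $x$, create a $(2,1)$-voter $y_x$ and a $(1,2)$-voter $z_x$, and link them. For each clause, create a triangle as above. Link its voter $v_3$ to $y_x$ for each positive literal $x$, and its voter $v_1$ to $z_x$ for each negative literal $\lnot x$.

In an $\alpha$-equilibrium, the only neighbor of $y_x$ who can have color $2$ is $z_x$. Thus $y_x$ and $z_x$ have the same color. Set $x$ to true if this color is $1$. A falsified clause would give the impossible triangle above, so the formula is satisfied.

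Conversely, take a satisfying assignment and let all anchors vote. If $x$ is true, $z_x$ delegates to $y_x$, who delegates to her anchor. If $x$ is false, $y_x$ delegates to $z_x$, who delegates to her anchor. In a clause with a true positive literal $x$, let $v_3$ delegate to $y_x$, $v_2$ to her anchor, and $v_1$ to $v_2$. Any other clause has a true literal $\lnot x$; let $v_1$ delegate to $z_x$, $v_3$ to her anchor, and $v_2$ to $v_3$. Every $(f,s)$-voter now either has color $f$, or delegates to her own anchor and has no neighbor of color $f$. This is a $1$-equilibrium.
\end{proof}

\subsection{Abstainers}

We measure the attraction of abstention by $\lambda=\max\{1,\max_i c_i/a_i\}$. Thus $\lambda=1$ means that there are no abstainers.

\begin{proposition}\label{prop:abst}
For every $\lambda>1$, there is an instance on the line with nine voters and parameter $\lambda$ that has no $\alpha$-equilibrium for any $\alpha<\lambda$.
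\end{proposition}

\begin{proof}
Fix $L>\lambda$ and let $(q_1,q_2,q_3)=(0,L,2L)$, with indices modulo $3$. For each $k$ create three voters:
\begin{itemize}
\item $b_k$ at $q_{k+1}$, with voting cost $1$ and infinite abstention cost;
\item $v_k$ at $q_k$, with voting cost $2\lambda L$ and infinite abstention cost;
\item $w_k$ at $q_k$, with voting cost $\lambda$ and abstention cost $1$.
\end{itemize}
Link $v_k$ to $b_k$, $w_k$ and $w_{k+1}$.

Consider an $\alpha$-equilibrium with $\alpha<\lambda$. Voter $b_k$ has a guru at $q_{k+1}$, so $v_k$ has an option of cost at most $2L$. Hence $v_k$ has a guru and does not vote. Voter $w_k$ does not vote, and her guru, if she has one, is at $q_k$. The gurus are therefore exactly $b_1,b_2,b_3$, and $\gu(v_k)\in\{b_{k-1},b_k\}$.

If $\gu(v_{k-1})=b_{k-1}$, then $w_k$ has an option of cost $0$, so $\gu(w_k)=b_{k-1}$. For the same reason $\gu(v_k)=b_{k-1}$. If $\gu(v_{k-1})\ne b_{k-1}$, then $b_{k-1}$ represents only herself, so $\gu(v_k)=b_k$. Thus $\gu(v_k)=b_k$ if and only if $\gu(v_{k-1})\ne b_{k-1}$, which is impossible around an odd cycle.
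\end{proof}

Disjoint copies of the six-voter and nine-voter instances show that both obstacles can affect a constant fraction of an arbitrarily large electorate.

\section{Algorithms on Arbitrary Social Networks}\label{sec:algo}

\subsection{Partitions of the space of opinions}

A \emph{$\rho$-partition} is a partition of $\N$ into \emph{cells} of $\delta$-diameter at most $\rho$. We write $P(i)$ for the cell of $i$ in a partition $P$, and $B(i,r)$ for the set of voters at distance at most $r$ from $i$. A \emph{block} of $P$ is a connected component of the subgraph of $\SN$ induced by a cell.

The metric is \emph{$(m,K)$-coverable}, where $K\ge2$, if for every $\rho>0$ there are $m$ $\rho$-partitions such that every voter is \emph{padded} in at least one of them. Padded means that all voters outside her cell are at distance at least $\rho/K$ from her.

The metric is \emph{$\beta$-decomposable}, where $\beta\ge1$, if for every $\rho>0$ there is a random $\rho$-partition $P$ with
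\[
\Pr[B(i,r)\not\subseteq P(i)]\le\beta r/\rho\qquad\text{for all $i\in\N$ and $r>0$.}
\]

The following facts are standard.

\begin{lemma}\label{lem:part}
Points of $\mathbb{R}^D$ with the maximum norm are $(D+1,2D+2)$-coverable and $2D$-decomposable. For the Euclidean norm, the same holds with $K$ and $\beta$ multiplied by $\lceil\sqrt D\,\rceil$. Every metric on $n$ voters is $(O(\log n),O(\log n))$-coverable and $O(\log n)$-decomposable. In all cases the partitions can be constructed or sampled in expected polynomial time, and the covers of $\mathbb{R}^D$ are deterministic.
\end{lemma}

\begin{proof}
Take the $D+1$ grids of half-open cubes of side $\rho$ shifted by $\frac{q\rho}{D+1}(1,\dots,1)$, for $q=0,\dots,D$. Each coordinate of a point is at distance less than $\rho/(2D+2)$ from the grid values of at most one of these grids. So the point is padded in some grid. For a uniformly shifted grid, each coordinate is within $r$ of a grid value with probability at most $2r/\rho$. For the Euclidean norm, use cubes of side $\rho/\lceil\sqrt D\,\rceil$.

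For a general metric, identify voters at distance $0$. By~\cite[Lemma~3.1]{MN07}, there is an efficiently samplable random $\rho$-partition with $\Pr[B(i,r)\subseteq P(i)]\ge n^{-16r/\rho}$ for all $i$ and $0<r\le\rho/8$. This gives $\beta=16\ln n$, the required bound being trivial for $r>\rho/8$. With $K=2\beta$, each voter is padded with probability at least $1/2$. Hence $\lceil2\log_2n\rceil$ independent samples pad everyone with probability at least $1/2$.
\end{proof}

\subsection{A guarantee for all voters}

\begin{theorem}\label{thm:all}
Let $\SN$ be any undirected network. Consider a spatial profile without abstainers whose metric is $(m,K)$-coverable, and let $\alpha=8mK$. There is an acceptable delegation function $d$ with the following properties.
\begin{itemize}
\item[(i)] For all neighbors $i,j$ with $\gu(i)\ne\gu(j)$, we have $\cost_i(d)\le\alpha\big(\delta(i,\gu(j))+\delta(i,j)\big)$.
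\item[(ii)] Let $g$ be a guru and let $S\subseteq B(g,r)$ be connected in $\SN$. If $g$ represents some member of $S$, then every member of $S$ not represented by $g$ pays at most $2\alpha r$.
\end{itemize}
Given the partitions, $d$ can be computed in polynomial time.
\end{theorem}

Property (i) solves \textbf{ALL-VOTERS}. Property (ii) extends it to groups: a connected group of like-minded voters cannot gain much by relaying a nearby guru to one another.

The algorithm assigns gurus irrevocably, from small scales to large ones. The danger is that the set of voters represented by a guru $g$ gets a boundary link that is ideologically close to $g$. To prevent this, we first make every block entirely assigned or entirely unassigned. After that, only padded gurus may expand, and only by whole blocks.

\paragraph{The algorithm.}
Initially all voters are \emph{unassigned}. A voter becomes \emph{assigned} when she votes or delegates to an assigned voter. The algorithm runs in phases, each with a scale $\rho$. The first scale is $\min_ic_i/(8m)$, and the scale doubles after each phase until everyone is assigned. A phase has $m$ rounds, one for each of the $m$ $\rho$-partitions. Within a round, the words block and padded refer to the partition of that round. A round has three steps.
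\begin{enumerate}
\item \emph{Completion.} While some unassigned voter has an assigned neighbor in her block, she delegates to such a neighbor.
\item \emph{Opening.} In each unassigned block that contains a padded voter $g$ with $c_g\le8m\rho$, one such voter votes. The rest of the block delegates to her along a spanning tree.
\item \emph{Extension.} While some unassigned voter $v$ has an assigned neighbor $u$ whose guru $g$ is padded and satisfies $\delta(v,g)\le3m\rho$, voter $v$ delegates to $u$. The rest of the block of $v$ delegates to $v$ along a spanning tree.
\end{enumerate}
After Step~1 each block is entirely assigned or entirely unassigned. Steps~2 and~3 preserve this, so they are well defined.

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $\rho_i$ be the scale of the phase in which $i$ is assigned.

\emph{Upper bounds on costs.}
We claim that after round $q$ of the phase with scale $\rho$, every assigned voter is within $(3m+q)\rho\le4m\rho$ of her guru. At the start of the phase, the previous phase gives the bound $2m\rho\le 3m\rho$. A voter assigned in Step~1 has the same guru as a voter of her cell who was assigned before the round, so Step~1 raises the bound by at most $\rho$. Voters assigned in Steps~2 and~3 are within $\rho$ and $(3m+1)\rho$ of their gurus, respectively. This proves the claim.

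In a phase with $8m\rho\ge c_i$, voter $i$ is assigned at the latest in a round where she is padded. Hence there are at most $2+\log_2(\max_ic_i/\min_ic_i)$ phases. It also follows that $4m\rho_i<c_i$: this is clear in the first phase, and otherwise $i$ was left unassigned at scale $\rho_i/2$. So $d$ is acceptable. Together with the condition in Step~2, the claim gives
\begin{equation}\label{eq:upper}
\cost_i(d)\le8m\rho_i\qquad\text{for every voter }i.
\end{equation}

\emph{The frontier stays far from the gurus.}
For neighbors $u,v$ with $u$ assigned, define
\[
H(u,v)=\max\{\delta(u,\gu(u)),\ \delta(v,\gu(u))\}.
\]
Call $(u,v)$ a \emph{frontier pair} as long as $v$ is unassigned. We use the following fact.
\begin{itemize}
\item[$(*)$] If $w$ receives guru $g$ in Step~1, then $\delta(w,g)\ge H(u,v)-\rho$ for some pair $(u,v)$ with $\gu(u)=g$ that was a frontier pair at the start of the round.
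\end{itemize}
To see this, follow the delegations from $w$ up to the first voter $u$ who was assigned before the round, and let $v$ be the voter just before $u$. The voters $u,v,w$ lie in one cell, so $(*)$ follows from the triangle inequality.

We claim that after $q$ rounds of the phase with scale $\rho$, where $0\le q\le m$, every frontier pair satisfies
\begin{align}
H(u,v)&\ge(m+\tfrac12-q)\rho,\label{eq:f1}\\
H(u,v)&\ge(3m+1-q)\rho\quad\text{if $\gu(u)$ is padded in one of these $q$ rounds.}\label{eq:f2}
\end{align}
There are no frontier pairs at the start of the first phase. At the end of a phase, \eqref{eq:f2} applies to every guru and gives $H(u,v)\ge(2m+1)\rho$. This is \eqref{eq:f1} for $q=0$ at scale $2\rho$.

Now let $(u,v)$ be a frontier pair after round $q\ge1$, and let $g=\gu(u)$. If $g$ is padded in round $q$, then $\delta(v,g)>3m\rho$ because Step~3 has ended, and both bounds hold. Otherwise $u$ was assigned before the round or in Step~1. In the first case $(u,v)$ was already a frontier pair, and in the second case $(*)$ applies. Either way, the bounds for $q$ follow from those for $q-1$. This proves the claim.

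\emph{Links between voters with different gurus.}
Let $i,j$ be neighbors with $\gu(i)\ne\gu(j)=g$. We show that
\begin{equation}\label{eq:lower}
H(j,i)\ge\rho_i/K.
\end{equation}
Consider the round in which the later of $i$ and $j$ is assigned, and let $\rho\ge\rho_i$ be its scale. There are three cases.
\begin{itemize}
\item Voter $j$ was assigned before this round. Then $(j,i)$ was a frontier pair at the start of the round, and $H(j,i)\ge\rho/2$ by \eqref{eq:f1}.
\item Voter $j$ is assigned in Step~1. Then $\delta(j,g)\ge\rho/2$, by $(*)$ and by \eqref{eq:f1} with $q\le m-1$.
\item Voter $j$ is assigned in Step~2 or~3. Then $g$ is padded, and the whole block of $j$ receives guru $g$. So $i$ is outside that block. As $i$ is a neighbor of $j$, she is also outside the cell of $j$. One of $i$ and $j$ is therefore outside the cell of $g$, and $H(j,i)\ge\rho/K$.
\end{itemize}
Since $K\ge2$, this proves \eqref{eq:lower}. Property (i) follows from \eqref{eq:upper}, \eqref{eq:lower} and $H(j,i)\le\delta(i,g)+\delta(i,j)$.

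\emph{Groups.}
Suppose that $g$ represents some but not all members of $S$. Then $S$ contains neighbors $i,j$ with $\gu(i)\ne\gu(j)=g$. We have $H(j,i)\le r$, so $\rho_i\le Kr$ by \eqref{eq:lower}. Let $\rho$ be the first scale in the doubling sequence that exceeds $Kr$, so that $\rho\le2Kr$. If the algorithm reaches this phase, consider a round in which $g$ is padded. The set $S$ lies in the cell of $g$, and hence in one block. This block contains the assigned voter $i$, so Step~1 assigns all of it. Thus all members of $S$ are assigned at scales at most $2Kr$, and (ii) follows from \eqref{eq:upper}.
\end{proof}

Theorem~\ref{thm:all} has two consequences in terms of standard approximate equilibria. For the second one, define the \emph{$\theta$-game}, where $0<\theta\le1$. In this game, a voter $i$ who delegates to $j$ and obtains a guru $g\in\N$ pays $\delta(i,g)+\theta\,\delta(i,j)$. All other costs are unchanged. This models voters who also care, however slightly, about the person to whom they hand their ballot.

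\begin{corollary}\label{cor:all}
Under the assumptions of Theorem~\ref{thm:all}, the following hold.
\begin{itemize}
\item[(a)] If all links have length at most $h$, there is an acceptable $d$ such that $\cost_i(d)\le8mK(\cost_i(d')+h)$ for every voter $i$ and every unilateral deviation $d'$ of $i$.
\item[(b)] Whatever the lengths of the links, the $\theta$-game has a $(12mK/\theta)$-equilibrium.
\end{itemize}
\end{corollary}

\begin{proof}
Part (a) is immediate. For (b), keep the guru of every voter. The voters represented by a guru induce a connected subgraph. Let them delegate towards the guru along a minimum spanning tree of this subgraph, with weights $\delta$.

Let $i$ be a voter who delegates. Her original chain consists of voters assigned no later than she was. They are all within $4m\rho_i$ of her guru, so the links of that chain have length at most $8m\rho_i$. Paths in a minimum spanning tree minimize the longest link, so her new link also has length at most $8m\rho_i$. She thus pays at most $12m\rho_i$. The same bound holds for gurus by \eqref{eq:upper}.

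Voting, abstaining or closing a circuit costs at least $c_i>4m\rho_i$. Delegating to a neighbor $j$ with another guru costs at least $\theta H(j,i)\ge\theta\rho_i/K$. Finally, suppose that $i$ delegates to a neighbor $j$ with the same guru without closing a circuit. The tree path from $i$ to $j$ then starts with the current link of $i$. By minimality of the tree, that link is no longer than $\{i,j\}$, so $i$ gains nothing.
\end{proof}

Consider again the setting of Example~\ref{ex:line}. Take any voters on a line, any voting costs without abstainers, and any network whose links have length at most $h$. Then there is an acceptable delegation function in which every voter pays at most $64(b+h)$, where $b$ is the cost of her best response.

\subsection{Hierarchical electorates}

Long links raise a new difficulty. A distant neighbor may offer a voter a guru who is very close to her, which upsets choices made at small scales. Our second algorithm therefore works from large scales to small ones, and it postpones the choice of gurus until the end.

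Let $P_0,P_1,\dots,P_L$ be partitions of $\N$, each refining the next. Give each voter $i$ an integer $k_i\in\{1,\dots,L\}$, to be thought of as the scale at which she is willing to vote. The \emph{level} $s(i)$ is the least $k$ such that the block of $i$ in $P_k$ contains a voter $w$ with $k_w\le k$. Note that $1\le s(i)\le k_i$.

\begin{proposition}\label{prop:merge}
On any undirected network, one can compute in polynomial time a delegation function in which every voter $i$ has a guru and
\begin{itemize}
\item[(a)] $\gu(i)\in P_{s(i)}(i)$;
\item[(b)] $\gu(j)\notin P_{s(i)-1}(i)$ for every neighbor $j$ with $\gu(j)\ne\gu(i)$;
\item[(c)] if $i$ votes, then $s(i)=k_i$.
\end{itemize}
\end{proposition}

\begin{proof}
Write $C_i=P_{s(i)}(i)$. Within the block of $i$ in $P_{s(i)}$, choose a path with the fewest links from $i$ to a voter $w$ with $k_w\le s(i)$. Let $\ell(i)$ be its number of links. If $\ell(i)=0$, which is equivalent to $s(i)=k_i$, set $\nxt(i)=i$. Otherwise let $\nxt(i)$ be the second voter of the path. In both cases $\nxt(i)\in C_i$.

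If $j=\nxt(i)\ne i$, then either $s(j)<s(i)$, or $s(j)=s(i)$ and $\ell(j)<\ell(i)$. We process the voters in non-increasing lexicographic order of $(s(i),\ell(i))$, so that $j$ is processed after $i$.

The processed voters are kept partitioned into connected \emph{groups}, and each group has a \emph{target} in $\N$. A voter $v$ is processed as follows.
\begin{quote}
Merge $v$ with every group that contains a neighbor of $v$ and has its target in $C_v$. Give the resulting group the target $\nxt(v)$.
\end{quote}

At all times, the target of a group is either a member with $\ell=0$ or an unprocessed neighbor of a member. Indeed, this holds for the new group, and every group whose target was $v$ is merged when $v$ is processed. At the end, every target is therefore a member of its group and has $\ell=0$. Let each target vote, and let the rest of her group delegate to her along a spanning tree. This gives (c).

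Let $\tau(j)$ denote the current target of the group of a processed voter $j$. Processing $v$ moves targets only within $C_v$. Levels do not increase during the process, and the partitions are nested. We therefore have:
\begin{itemize}
\item[$(**)$] Once $i$ and $j$ have both been processed, whether $\tau(j)$ belongs to $C_i$ never changes.
\end{itemize}
Just after $i$ is processed, $\tau(i)=\nxt(i)\in C_i$. So $(**)$ with $j=i$ gives (a).

For (b), let $i,j$ be neighbors who end in different groups. There are three cases.
\begin{itemize}
\item Voter $j$ is processed before $i$. Her group was not merged when $i$ was processed, so $\tau(j)\notin C_i$ at that time. By $(**)$, $\gu(j)\notin C_i$.
\item Voter $j$ is processed after $i$, and $s(j)=s(i)$. The group of $i$ has its target in $C_i$ and was not merged when $j$ was processed. So $C_j\ne C_i$, and (a) gives $\gu(j)\notin C_i$.
\item Voter $j$ is processed after $i$, and $s(j)<s(i)$. Suppose that $j\in P_{s(i)-1}(i)$. Then the block of $i$ in $P_{s(i)-1}$ contains the block of $j$ in $P_{s(j)}$, and hence a voter $w$ with $k_w\le s(i)-1$. This contradicts the definition of $s(i)$. So $C_j$ is disjoint from $P_{s(i)-1}(i)$, and $\gu(j)\in C_j$ by (a).
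\end{itemize}
Since $P_{s(i)-1}(i)\subseteq C_i$, property (b) holds in each case.
\end{proof}

A metric is an \emph{ultrametric} if $\delta(i,k)\le\max\{\delta(i,j),\delta(j,k)\}$ for all $i,j,k$. This describes an electorate divided into camps, camps into parties, parties into factions, and so on. The distance between two voters is determined by the smallest unit that they share.

\begin{theorem}\label{thm:ultra}
If $\delta$ is an ultrametric and there are no abstainers, then every undirected network has a $1$-equilibrium, which can be computed in polynomial time.
\end{theorem}

\begin{proof}
Let $0=r_1<r_2<\dots<r_L$ list all distances and all voting costs. Let $P_0$ consist of singletons, and for $k\ge1$ let $P_k$ consist of the classes of the equivalence relation $\delta(i,j)\le r_k$. Define $k_i$ by $r_{k_i}=c_i$ and apply Proposition~\ref{prop:merge}.

By (a) and (c), voter $i$ pays at most $r_{s(i)}\le c_i$. If $s(i)=1$, she pays $0$. Otherwise, by (b), any different guru of a neighbor is at distance more than $r_{s(i)-1}$ from her, and hence at distance at least $r_{s(i)}$. So \eqref{eq:stable} holds with $\alpha=1$.
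\end{proof}

\begin{corollary}\label{cor:n}
Every spatial profile without abstainers has an $(n-1)$-equilibrium on every undirected network.
\end{corollary}

\begin{proof}
Let $u(i,j)$ be the minimum, over all sequences of voters from $i$ to $j$, of the largest distance between consecutive terms. Then $\delta'=(n-1)u$ is an ultrametric with $\delta\le\delta'\le(n-1)\delta$. A $1$-equilibrium for $\delta'$ is thus an $(n-1)$-equilibrium for $\delta$.
\end{proof}

\subsection{A guarantee for most voters, without an additive term}

We now apply Proposition~\ref{prop:merge} to a random hierarchy. The proposition shows that the stability of a voter depends only on how her surroundings are cut just below her own level. This level is, with high probability, close to a number that does not depend on the random choices. We therefore lose nothing from the number of scales or the number of voters.

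\begin{theorem}\label{thm:most}
Let $\SN$ be any undirected network. Consider a spatial profile without abstainers whose metric is $\beta$-decomposable. There is a random acceptable delegation function such that, for every voter $i$ and every $\alpha\ge2$,
\[
\Pr[\,i\text{ is not $\alpha$-stable}\,]\le\frac{8\beta(\log_2\alpha+2)}{\alpha}.
\]
Consequently, for every $\eta\in(0,1)$ there is an acceptable delegation function in which at least $(1-\eta)n$ voters are $O(\frac\beta\eta\log\frac{2\beta}\eta)$-stable. For the metrics of Lemma~\ref{lem:part}, it can be found in expected polynomial time.
\end{theorem}

\begin{proof}
Rescale all costs and distances so that $\min_ic_i>2$. Define $k_i\ge1$ by $2^{k_i}<c_i\le2^{k_i+1}$, and let $L=\max_ik_i$. For $k=0,\dots,L$, draw a random $2^k$-partition $Q_k$. Let $P_k$ be the common refinement of $Q_k,\dots,Q_L$. These partitions are nested, $P_k$ is a $2^k$-partition, and a union bound gives
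\begin{equation}\label{eq:pad}
\Pr[B(i,r)\not\subseteq P_k(i)]\le2\beta r/2^k.
\end{equation}
Let $d$ be given by Proposition~\ref{prop:merge}. By (a), a voter $i$ who delegates pays at most $2^{s(i)}\le2^{k_i}<c_i$, so $d$ is acceptable. By (c), a guru $i$ pays at most $2^{s(i)+1}$. Hence $\cost_i(d)\le2^{s(i)+1}$ for every voter.

Fix a voter $i$. Let $\kappa$ be the least $k$ such that some path of $\SN$ contained in $B(i,2^k)$ joins $i$ to a voter $w$ with $k_w\le k$. This number is not random. Since $P_k(i)\subseteq B(i,2^k)$, we always have $s(i)\ge\kappa$. Moreover, if $k\ge\kappa$ and $B(i,2^\kappa)\subseteq P_k(i)$, then $s(i)\le k$.

For $\kappa-1\le k<L$, let $E_k$ be the event that $s(i)=k+1$ and $i$ is not $\alpha$-stable. We bound its probability in two ways.

On $E_k$, condition \eqref{eq:stable} fails. So some neighbor of $i$ has a different guru at distance less than $2^{k+2}/\alpha$ from $i$. By (b), this guru lies outside $P_k(i)$. Hence \eqref{eq:pad} gives
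\[
\Pr[E_k]\le8\beta/\alpha.
\]
If $k\ge\kappa$, then $E_k$ also implies $B(i,2^\kappa)\not\subseteq P_k(i)$, because $s(i)>k$. Hence
\[
\Pr[E_k]\le2\beta\,2^{\kappa-k}.
\]
Let $t=\lceil\log_2\alpha\rceil\ge1$. Use the first bound for the $t$ values $k=\kappa-1,\dots,\kappa+t-2$, and the second bound for all larger $k$. This yields
\[
\Pr[\,i\text{ is not $\alpha$-stable}\,]\le\frac{8\beta t}{\alpha}+2\beta\,2^{2-t}\le\frac{8\beta(t+1)}\alpha\le\frac{8\beta(\log_2\alpha+2)}\alpha.
\]

For a suitable $\alpha=O(\frac\beta\eta\log\frac{2\beta}\eta)$, this probability is at most $\eta/2$. By Markov's inequality, with probability at least $1/2$ there are at most $\eta n$ voters who are not $\alpha$-stable. This can be checked in polynomial time, so we repeat until it holds.
\end{proof}

Table~\ref{tab} follows from Lemma~\ref{lem:part} and Theorems~\ref{thm:all} and~\ref{thm:most}.

\paragraph{The case of abstainers.}
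If there are abstainers, run the algorithms with the voting costs $c_i'=\min\{c_i,a_i\}$. Nobody abstains in the output. The true cost of a voter is at most $\lambda$ times her cost in the modified instance, and no deviation is cheaper than in the modified instance. So the stability bounds of this section hold with all factors multiplied by $\lambda$. By Proposition~\ref{prop:abst}, a linear dependence on $\lambda$ is necessary in Theorem~\ref{thm:most} for every $\eta<1/9$, even on the line.

\section{Convergence of delegation dynamics}\label{sec:conv}

Best response dynamics may cycle even on a path~\cite{EGP19}. Our delegation functions can nevertheless be reached quickly by recommending moves that each voter has a reason to accept.

\begin{proposition}
Let $d$ be a delegation function given by Theorem~\ref{thm:all} or Theorem~\ref{thm:most}. Starting from the state in which everyone votes, $d$ is reached by a sequence of strictly improving moves in which each voter moves at most once.
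\end{proposition}

\begin{proof}
Order the voters who delegate in $d$ by increasing length of their chain, and let each voter $i$ in turn switch to $d(i)$. When $i$ moves, the chain of $d(i)$ is already final. So the cost of $i$ drops from $c_i$ to $\delta(i,\gu(i))$, which is smaller because $d$ is acceptable.
\end{proof}

These moves are better responses and need not be best responses. We make no claim about arbitrary orders of moves.

\section{Conclusion and Future Works}

For unrestricted preferences, stable delegations are guaranteed only on trees. For spatial preferences in a fixed dimension and without abstainers, we have shown that every undirected network admits delegations that are stable up to a constant factor. This holds for all voters up to the length of their links, and for any fixed fraction below one with no additive term. For hierarchical electorates it holds exactly.

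The main open question is whether the two guarantees can be combined: does every undirected network with voters in $\mathbb{R}^D$ and no abstainers have an $\alpha$-equilibrium with $\alpha$ depending only on $D$? We do not know the answer even on the line. In the plane, the best factor lies between $\varphi$ (Theorem~\ref{thm:hard}) and $n-1$ (Corollary~\ref{cor:n}). We have not optimized the constants, and we do not know whether the dependence on $D$ is necessary. Finally, both algorithms use the fact that a link can carry a delegation in either direction, so networks with one-way links remain to be studied.

\end{document}
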